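# Constant-factor approximation algorithms for $\ell_p$-norm multicut problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected graph with nonnegative edge capacities and a list of node pairs, called commodities. A node set is feasible if it includes no commodity. The $\ell_p$-norm multicut problem asks for a partition of the nodes into feasible sets that minimizes the $\ell_p$ norm of the capacities of their cuts. For $p=1$ this is the multicut problem, which has no constant approximation guarantee under the Unique Games Conjecture (UGC). It is shown that $p=1$ is exceptional. For every fixed $p>1$ and $\epsilon>0$, a deterministic polynomial-time $(2^{1+3/p}+\epsilon)$-approximation algorithm is given; under UGC no guarantee below $2$ is possible. The degree of the polynomial depends on $p$ and $\epsilon$. A second algorithm runs in polynomial time uniformly in $p$ and has guarantee $O(p/(p-1))$. Both results extend to cluster-wise correlation clustering and, with a further factor $O(t)$, to commodities of at most $t$ nodes. The rounding method also shows that, under UGC, the minimum-ratio feasible cut problem of Yu and Cheriyan has no $O(1)$-approximation algorithm.

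**Key words.** multicut, feasible cut, set covering problem, region growing, correlation clustering, approximation algorithm

**AMS subject classifications.** 90C27, 68W25, 05C85, 90C35

## 1 Introduction

A multicut breaks a graph into pieces, none of which contains a commodity. The usual objective is the total capacity of the deleted edges. For this objective Garg et al [GVY 96] give a logarithmic approximation guarantee, and Chawla et al [CKKRS 06] show that no constant guarantee is possible under UGC. (Hardness statements under UGC also assume $\mathbf P\ne\mathbf{NP}$.) When the pieces represent processors or communities, the load on an individual piece matters too. Ahmadi et al [AKS 19] therefore minimize the largest capacity leaving a piece, and Kalhan et al [KMZ 19] give a $(2+\epsilon)$-approximation algorithm for that objective.

Yu and Cheriyan [YC 95] treat multicut as the problem of covering the terminals by *feasible* sets, that is, sets that contain no commodity. In their formulation a set costs the capacity of its cut. We ask what happens when this cost is raised to a power $p>1$. The result is the *$\ell_p$-norm multicut problem*, which has the two objectives above as its end points. To our knowledge the range $1<p<\infty$ has not been studied. Where in this range does a constant guarantee become possible?

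The answer is that it becomes possible as soon as $p$ exceeds $1$, and that the constant need not grow as $p$ approaches $1$. For every fixed $p>1$ we obtain a guarantee of $2^{1+3/p}+\epsilon$ in polynomial time, see Theorem 2.2. In particular, every fixed $p>1$ admits a 16-approximation algorithm. As $p$ grows, the guarantee approaches the lower bound of $2$ that holds under UGC. With $d=p/(p-1)$, the exponent of the running time is $(d/\epsilon)^{O(d)}$. We also obtain an $O(\min(d,\log n))$ guarantee in time polynomial uniformly in $p$. Theorem 2.1 shows that a substantially better dependence on $d$ in either result would be a major result for the ordinary multicut problem. Corollary 3.4 carries both guarantees over to the cluster-wise correlation clustering objective of [AKS 19, KMZ 19] on arbitrary weighted graphs, with the maximum replaced by the $\ell_p$ norm.

The greedy method of [YC 95] meets two obstacles. It loses a logarithmic factor, and each iteration must approximate a minimum-ratio feasible cut. In Section 3 we remove the logarithmic loss for every $p\ge1$, by showing that the covering linear program has integrality gap at most $8$. In Section 4 we approximate the ratio problem, whose denominator is now a concave power of the weight of the set.

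Section 3 also bears on the two open problems of [YC 95]. The first, on minimum-capacity feasible cuts, is settled by the polynomial algorithm of Goemans and Soto [GoS 13]. The second asks for an $O(1)$-approximation algorithm for minimum-ratio feasible cuts. Proposition 3.5 shows that such an algorithm would give an $O(1)$ guarantee for multicut, so the answer is negative under UGC.

The closest work on finite $p$ concerns $\ell_p$-norm *multiway* cut, for which Chandrasekaran and Wang [CW 21] and Carlson et al [CJMMS 23] give polylogarithmic guarantees. There each part must contain a terminal, whereas here the number of parts is free. The $\ell_q$ objective in [KMZ 19] is also different, since it has one coordinate per node rather than per part. Sources of individual techniques are given where they are used.

### 1.1 Notation

The graph is $G=(V,E)$, with $n=|V|$ and capacities $u:E\to\Re_+$. There are $k\ge1$ commodities $S_1,\dots,S_k\subseteq V$, with $2\le|S_i|\le t$. Subsets of feasible sets are feasible, and so are singletons. We write $c(A)=u(\delta(A))$ for the capacity of the edges with exactly one end in $A$. For node weights $w:V\to\Re_+$, let $w(A)=\sum_{v\in A}w_v$. Throughout,
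$$d=\frac p{p-1},\qquad\text{so that}\qquad \frac1p=1-\frac1d .$$
Inputs are rational. Real powers and logarithms are computed to polynomially many bits, and we ignore the resulting errors, which can be absorbed into $\epsilon$ or the constants.

## 2 Multicut problems with a norm objective

We use three problems.

**(M$_p$):** (*$\ell_p$-norm multicut*) Find a partition $\mathcal P$ of $V$ into feasible sets that minimizes $\big(\sum_{P\in\mathcal P}c(P)^p\big)^{1/p}$. For $p=\infty$, minimize $\max_Pc(P)$.

**(R$_p$):** Given node weights $w$, find a feasible set $A$ with $w(A)>0$ that minimizes $\phi(A)=c(A)/w(A)^{1/p}$.

**(F):** (*minimum-capacity feasible $v^*$-cut*) Given a node $v^*$, find a feasible set $A\ni v^*$ that minimizes $c(A)$.

The value of (M$_1$) is twice the minimum capacity of a multicut. The minimum-ratio feasible cut problem, (P1) in [YC 95], is (R$_1$) for $t=2$, with weight $1$ on the terminals $\bigcup_iS_i$ and $0$ elsewhere.

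Problem (F) has a $t$-approximation algorithm; for $t=2$ this is [YC 95, Theorem 2.4]. To see it, minimize $\sum_{ab\in E}u_{ab}|x_a-x_b|$ subject to $x\ge0$, $x_{v^*}=0$ and $\sum_{v\in S_i}x_v\ge1$ for all $i$. For $\tau$ uniform in $(0,1/t]$, the set $\{v:x_v<\tau\}$ is feasible, and its expected capacity is at most $t$ times the LP value. Take the best $\tau$.

We normalize (R$_p$) as follows. If its optimum is zero, then some connected component of the graph of positive-capacity edges is optimal. Otherwise, fix an optimal set $S$ and let $B=c(S)$ and $W=w(S)$. By trying polynomially many scalings of $u$ and $w$ by powers of two, and keeping the best feasible output, we may assume that
$$\tfrac12<B\le1,\qquad \tfrac12<W\le1,\qquad\text{and hence}\qquad\phi(S)>\tfrac12. \tag{1}$$

### 2.1 Hardness of $\ell_p$-norm multicut problems

**Theorem 2.1** *(a) Fix $1<p\le\infty$, $t\ge2$, $\beta\ge1$ and $\epsilon>0$. A $\beta$-approximation algorithm for (M$_p$) on stars, with commodities of size $t$, gives a $(\beta+\epsilon)$-approximation algorithm for minimum node cover in $t$-uniform hypergraphs.*

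*(b) If $d\ge\ln n$, then every $\beta$-approximate solution of (M$_p$) is an $e\beta$-approximate solution of (M$_1$).*

**Proof** For (a), we use the star of [YC 95, Theorem 2.1]. Join a new node $v^*$ to every node of the hypergraph by a unit-capacity edge, and take the hyperedges as commodities. In a feasible partition, the leaves outside the part of $v^*$ form a node cover, whose size is the capacity of that part. Conversely, making the nodes of a minimum cover of size $\kappa$ into singletons gives a partition of norm $(\kappa^p+\kappa)^{1/p}$, or $\kappa$ if $p=\infty$. This is at most $(1+\epsilon/\beta)\kappa$ once $\kappa$ exceeds a constant. Smaller covers are found by enumeration.

For (b), a vector $x$ with at most $n$ entries satisfies $\|x\|_p\le\|x\|_1\le n^{1/d}\|x\|_p\le e\|x\|_p$. □

Under UGC, node cover in $t$-uniform hypergraphs has no constant guarantee below $t$ [KR 08], so neither does (M$_p$) for $p>1$. Two recent preprints show that it is **NP**-hard to approximate node cover in graphs within any constant below $2$ [O 26a], and Min-UnCut within any constant [O 26b]. Min-UnCut reduces to multicut with a loss of $2$: in the bipartite double cover, separate the two copies of each node. Given these preprints, our hardness statements for $t=2$ need only $\mathbf P\ne\mathbf{NP}$.

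### 2.2 Algorithms for $\ell_p$-norm multicut problems

**Theorem 2.2** *(a) There is a deterministic polynomial algorithm that, given an instance and $1\le p\le\infty$, approximates (M$_p$) within a factor $O(t\min(d,\log n))$.*

*(b) Fix $1<p<\infty$ and $0<\epsilon\le1$. Suppose that (F), for the given commodities, has an $\alpha$-approximation algorithm. Then (M$_p$) can be approximated within $8^{1/p}\alpha+\epsilon$, in time $n^{(\alpha d/\epsilon)^{O(d)}}$ times a polynomial in the input size. In particular, for fixed $t$ there is a deterministic polynomial algorithm with guarantee $8^{1/p}t+\epsilon$, which is $2^{1+3/p}+\epsilon$ for pairs.*

**Proof** For (a), assume $L=\lceil\ln n\rceil\ge2$. If $p>L$, replace $p$ by $L$. If $d>L$, replace $p$ by $L/(L-1)$. Either change alters $1/p$ by at most $1/L$, and so loses a factor of at most $n^{1/L}\le e$. Now apply Theorem 3.1 with the algorithm of Theorem 4.3.

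For (b), apply Theorem 3.1 with the algorithm of Theorem 4.4, using accuracy $\epsilon/(100\alpha)$ in both. □

For the demand graphs listed in [YC 95, Corollary 2.6], problem (F) can be solved exactly, and the guarantee becomes $8^{1/p}+\epsilon$.

By Theorem 2.1(b), an $o(d)$ guarantee in part (a) for $t=2$ would give an $o(\log n)$ guarantee for multicut. Likewise, a constant guarantee in time $n^{2^{o(d)}}$ would approximate multicut within a constant in time $2^{n^{o(1)}}$, up to factors polynomial in the input size. Given [O 26b], this would put **NP** in subexponential time.

## 3 A greedy method with no logarithmic loss

Let $\mathcal F$ be the family of feasible sets. The following LP is a relaxation of the $p$-th power of (M$_p$). It differs from the relaxation of (SC) in [YC 95] in the exponent, and in covering all nodes.
$$(SC_p)\qquad\text{minimize }\sum_{A\in\mathcal F}c(A)^px_A\quad\text{subject to}\quad\sum_{A\ni v}x_A\ge1\ \ (v\in V),\qquad x\ge0 .$$

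**Theorem 3.1** *Let $1\le p<\infty$ and $0<\epsilon\le1/2$. A $\beta$-approximation algorithm for (R$_p$) gives an $(8(1+3\epsilon))^{1/p}\beta$-approximation algorithm for (M$_p$). The reduction is deterministic, and is polynomial in the input size, $p$ and $1/\epsilon$. Moreover, the $p$-th power of the optimum of (M$_p$) is at most $8$ times the optimum of $(SC_p)$.*

Let $z^*$ be the $p$-th power of the optimum of (M$_p$). Call a list of feasible sets an *$N$-cover* if every node is in at least $N$ of them; repetitions are allowed. We first find a cheap $N$-cover by the standard multiplicative weights form of the greedy heuristic, see [Y 95].

**Lemma 3.2** *Let $N=\lceil\epsilon^{-2}\ln n\rceil$. With at most $nN$ calls to the algorithm for (R$_p$), we can find an $N$-cover $A_1,\dots,A_s$ such that $\sum_ic(A_i)^p\le(1+3\epsilon)N\beta^pz^*$.*

**Proof** If a node has been covered $h$ times, give it weight $(1-\epsilon)^h$ when $h<N$, and weight $0$ otherwise. While $w(V)>0$, add to the list the set $A_i$ returned for (R$_p$). Each iteration covers a node of positive weight, so $s\le nN$.

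Some part $P$ of an optimal partition has $c(P)^p/w(P)\le z^*/w(V)$. Hence $c(A_i)^p\le\beta^pz^*x_i$, where $x_i=w(A_i)/w(V)$ at iteration $i$. That iteration multiplies $w(V)$ by at most $1-\epsilon x_i\le e^{-\epsilon x_i}$. Initially $w(V)=n$, and before the last iteration $w(V)\ge(1-\epsilon)^N$. Therefore
$$\sum_ix_i\le1+\frac{\ln n-N\ln(1-\epsilon)}{\epsilon}\le\epsilon N+\epsilon N+(1+\epsilon)N .\qquad\square$$

It remains to round. For $p=1$ one can use the rounding of Kleinberg and Tardos [KT 02], as is done for the cluster LP of correlation clustering [CCLLNV 24]; see also [GaS 26]. That analysis fails for $p>1$. Removing a cheap set from an expensive one creates new boundary, which must be paid for at the rate of the expensive set. We arrange instead that a node's decision about a set depends only on sets that are at least as expensive.

**Lemma 3.3** *Given an $N$-cover $A_1,\dots,A_s$, we can find in deterministic polynomial time a partition $\mathcal P$ of $V$ into feasible sets with*
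$$\sum_{P\in\mathcal P}c(P)^p\le\frac8N\sum_{i=1}^sc(A_i)^p .$$

**Proof** Let $b_i=c(A_i)$, and order the sets so that $b_1\ge\dots\ge b_s$. For $p=1$, read $b_i^{p-1}$ as $1$. Draw $\xi_1,\dots,\xi_s$ independently and uniformly from $[0,1]$.

For $J\subseteq\{1,\dots,s\}$ with $|J|\ge N$, define $I(J)\in J$ by scanning $J$ in increasing order, with a counter $h$ that starts at $N$. The current element $i$ is accepted if $\xi_i\le2/(h+1)$, and then $I(J)=i$. Otherwise $h$ decreases by one. The scan stops at $h=1$ at the latest. It reaches counter $h$ with probability
$$\pi_h=\prod_{g=h+1}^N\frac{g-1}{g+1}=\frac{h(h+1)}{N(N+1)} .$$
So any given element is accepted with probability at most $\max_h2\pi_h/(h+1)\le2/N$.

*Claim.* Let $|J|\ge N$ and $J'=J\cup\{j\}$, where $j\notin J$. Then $\Pr[I(J)\ne I(J')]\le4/N$. If the two values differ, then both are at least $j$.

The scans agree before $j$, which proves the second statement. The scan of $J'$ accepts $j$ with probability at most $2/N$. If it rejects $j$, then it meets each later element with a counter $h$ when the scan of $J$ has counter $h+1$. The scans first disagree at that element only if its $\xi$ lies in $(2/(h+2),2/(h+1)]$. The probability of this is at most
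$$\pi_h\cdot\frac2{(h+1)(h+2)}\le\frac2{N(N+1)} .$$
Summing over $h$ proves the claim.

Let $J_v=\{i:v\in A_i\}$ and $P_i=\{v:I(J_v)=i\}$. The sets $P_i\subseteq A_i$ partition $V$. Consider an edge $vv'$. Pass from $J_v$ to $J_v\cup J_{v'}$ by single insertions, and then to $J_{v'}$ by single deletions. There is one step for each $j\in J_v\triangle J_{v'}$, and every set on the way has at least $N$ elements.

Suppose that $I(J_v)\ne I(J_{v'})$, and let $i$ be the smaller value. Some step changes the value of $I$ to or from $i$. By the claim, the element $j$ of that step satisfies $j\le i$, so
$$b_{I(J_v)}^{p-1}+b_{I(J_{v'})}^{p-1}\le2b_j^{p-1}.$$
Each step changes $I$ with probability at most $4/N$. Multiplying by $u_{vv'}$ and summing over the edges gives
$$\mathbf E\Big[\sum_ic(P_i)b_i^{p-1}\Big]\le\frac8N\sum_{vv'\in E}u_{vv'}\sum_{j\in J_v\triangle J_{v'}}b_j^{p-1}=\frac8N\sum_jc(A_j)b_j^{p-1}. \tag{2}$$

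Each $\xi_i$ matters only through the one of $N$ intervals in which it lies. The contribution of an edge depends on just two scans, so its conditional expectation is computable in polynomial time. The method of conditional expectations therefore finds an outcome whose value is at most the right side of (2).

Now let $P_i'=P_i$ if $c(P_i)\le b_i$, and $P_i'=A_i$ otherwise. In both cases $c(P_i')^p\le c(P_i)b_i^{p-1}$. The sets $P_i'$ are feasible and cover $V$.

Finally, we uncross as in [ST 04]. Any two sets satisfy $c(X\setminus Y)+c(Y\setminus X)\le c(X)+c(Y)$. So if two of our sets meet, we can subtract one from the other without increasing its capacity. This preserves feasibility and coverage, and it reduces the sum of the cardinalities. After at most $ns$ steps we have a partition. □

**Proof** (Theorem 3.1) Combine Lemmas 3.2 and 3.3. For the last statement, multiply a rational optimal solution of $(SC_p)$ by a common denominator $N$, and apply Lemma 3.3. □

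In correlation clustering, the graph has positive edges $E$ and negative edges $E^-$, both with nonnegative capacities, and there are no commodities. The cost of a cluster $A$ in [AKS 19, KMZ 19] is $\hat c(A)=c(A)+u(E^-[A])$, where $E^-[A]$ is the set of negative edges inside $A$.

**Corollary 3.4** *The guarantees of Theorem 2.2, with $t=\alpha=2$, hold for minimizing the $\ell_p$ norm of $(\hat c(P))_{P\in\mathcal P}$ over all partitions $\mathcal P$ of $V$.*

**Proof** For each negative edge $e=ab$, add a node $z_e$ of weight zero, an edge $az_e$ of capacity $u_e$, and a commodity $\{z_e,b\}$. Then $\hat c(A)$ is the least capacity of a feasible set whose intersection with $V$ is $A$. So minimizing $\hat c(A)/w(A)^{1/p}$ is an instance of (R$_p$), and Lemma 3.2 applies with $\hat c$ in place of $c$.

In Lemma 3.3, take $b_i=\hat c(A_i)$. Inequality (2) still holds. A negative edge lies inside $P_i$ only if it lies inside $A_i$, and then with probability at most $2/N$. Hence $\mathbf E\sum_i\hat c(P_i)b_i^{p-1}\le(8/N)\sum_ib_i^p$. The rest of the proof applies to $\hat c$, since removing nodes from $A$ cannot increase $u(E^-[A])$. □

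The next result answers the second open problem of [YC 95].

**Proposition 3.5** *If the minimum-ratio feasible cut problem (P1) has an $\alpha$-approximation algorithm for a constant $\alpha$, then multicut has an $O(\alpha)$-approximation algorithm. Hence, under UGC, (P1) has no constant approximation guarantee.*

**Proof** By Theorem 3.1, it suffices to approximate (R$_1$) with arbitrary weights. Assume (1), and let $\Lambda=\lceil16\alpha n^2\rceil$. Construct an instance of (P1) as follows:

- add nodes $z,z'$, joined by an edge of infinite capacity, and make $\{z,z'\}$ a commodity;
- join each $v\in V$ to $z$ by an edge of capacity $1/n$;
- attach $\lfloor\Lambda\min(1,w_v)\rfloor$ leaves to each $v\in V$ by edges of infinite capacity, and make each leaf a commodity with $z$.

The set $S$ with its leaves is feasible. It has capacity at most $2$ and contains at least $\Lambda/2-n\ge\Lambda/4$ terminals. So the algorithm returns a set of ratio at most $8\alpha/\Lambda$.

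This set has finite capacity, so it consists of a nonempty feasible set $Y\subseteq V$ and its leaves. Its capacity is at least $\max(c(Y),1/n)$, and its number $q$ of terminals is at most $\Lambda w(Y)+n$. From $1/n\le8\alpha q/\Lambda$ we get $q\ge2n$, and hence $q\le2\Lambda w(Y)$. Therefore $c(Y)\le16\alpha w(Y)$, and $\phi(Y)\le32\alpha\phi(S)$. The last statement follows from [CKKRS 06]. □

## 4 Approximating feasible cuts with a concave denominator

In this section $1<p<\infty$. We have $\phi(A)=(c(A)/w(A))\cdot w(A)^{1/d}$. Thus a set that is $x$ times lighter than the optimum gains a factor $x^{1/d}$, and this outweighs the factor $\ln x$ that region growing loses. Lemma 4.2 makes this precise, and both of our algorithms rest on it.

### 4.1 Region growing at many scales

Let $T\subseteq V$, and let $\sigma$ be a pseudometric on $T$. Write $\mathrm{Ball}(v,r)=\{v'\in T:\sigma(v,v')\le r\}$. The *volume* of an edge $ab$ of $G[T]$ is $u_{ab}\sigma(a,b)$, and $\mu$ denotes the total volume. Capacities $c(\cdot)$ always refer to $G$. Let $K=20^d$.

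The first lemma is the region growing of [LR 99, GVY 96], applied to a net. Charging to a local ratio of volumes follows [Se 95, GKL 03].

**Lemma 4.1** *Let $r,m>0$ and $U\subseteq T$. Suppose that every $v\in U$ satisfies $w(\mathrm{Ball}(v,r))\ge m/K$ and $w(\mathrm{Ball}(v,10r))\le m$. Then we can find in polynomial time disjoint subsets of $T$ that cover $U$, such that each has weight at most $m$, each lies in a ball of radius $4r$, and their capacities sum to at most $c(T)+10d\mu/r$.*

**Proof** Let $Z$ be a maximal subset of $U$ with pairwise distances greater than $2r$. The balls of radius $r$ around $Z$ are disjoint. If a node is within $4r$ of several points of $Z$, then their balls of radius $r$ all lie within $9r$ of any one of these points. So there are at most $K$ such points. Let $\mu_z$ be the volume of the edges with an end in $\mathrm{Ball}(z,4r)$. It follows that $\sum_{z\in Z}\mu_z/K\le2\mu$.

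Process the points $z\in Z$ in turn, and let $R$ be the set of nodes of $T$ not yet taken. We take a set $P=R\cap\mathrm{Ball}(z,x)$, with $2r\le x\le4r$, such that
$$u(P,R\setminus P)\le\frac{\ln(K+1)}{2r}\Big(\frac{\mu_z}K+\text{volume of the edges of }G[R]\text{ with an end in }P\Big). \tag{3}$$
There are at most $n$ candidates, and one of them satisfies (3). This is clear if $\mu_z=0$. Otherwise, let
$$f(x)=\frac{\mu_z}K+\sum_{ab\in E(G[R])}u_{ab}\,\big|\min(x,\sigma(z,a))-\min(x,\sigma(z,b))\big| .$$
Outside finitely many points, $f'(x)$ is the left side of (3). Also, $f(x)$ is at most the quantity in parentheses in (3). Since $f(4r)/f(2r)\le K+1$, some $x$ has $f'(x)\le f(x)\ln(K+1)/(2r)$.

The sets taken cover $U$, by the maximality of $Z$. Each has weight at most $m$, since its centre is in $U$. The quantities in parentheses sum to at most $3\mu$, since each edge is charged at most once. An edge inside $T$ contributes to the capacities of at most two sets. So the capacities sum to at most $c(T)+3\mu\ln(K+1)/r$, and $3\ln(K+1)\le3d\ln21\le10d$. □

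**Lemma 4.2** *Suppose that $w(T)>0$, and that every ball of radius $10r$ has weight at most $m$. Let $\Gamma=2m^{1/d}(c(T)+10d\mu/r)$. In time polynomial in the input size and $d$, we can find a set $A\subseteq T$ of positive weight, lying in a ball of radius $4r$, such that*

1. *$\phi(A)\,w(T)\le\Gamma$;*
2. *for each integer $J\ge0$, the set $L_J=\{v\in T:w(\mathrm{Ball}(v,r))<mK^{-J}\}$ satisfies $\phi(A)\,w(L_J)\le2^{-J}\Gamma$.*

**Proof** Let $r_j=r/10^j$ and $m_j=m/K^j$. Put each node $v\in T$ of positive weight into $U_j$, where $j\ge0$ is the least index with $w(\mathrm{Ball}(v,r_j))\ge m_{j+1}$. This index exists and is polynomially bounded, because the ball contains $v$. We have $w(\mathrm{Ball}(v,10r_j))\le m_j$, by hypothesis if $j=0$ and by minimality otherwise. So Lemma 4.1 applies to $U_j$, $r_j$ and $m_j$.

Let $A$ minimize $\phi$ among all the sets of positive weight produced, over all $j$. A set $P$ produced for $U_j$ has weight at most $m_j$, so
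$$c(P)\ge\phi(A)\,w(P)\,m_j^{-1/d}=\phi(A)\,w(P)\,m^{-1/d}\,20^j .$$
Summing over these sets gives
$$\phi(A)\,w(U_j)\,m^{-1/d}\,20^j\le10^j\big(c(T)+10d\mu/r\big),$$
that is, $\phi(A)w(U_j)\le2^{-j-1}\Gamma$. Summing over $j\ge0$ proves (1). No node of $L_J$ lies in a set $U_j$ with $j<J$, so summing over $j\ge J$ proves (2). □

### 4.2 A guarantee linear in $d$

**Theorem 4.3** *Problem (R$_p$) has a deterministic $O(td)$-approximation algorithm whose running time is polynomial in the input size and $d$.*

**Proof** Assume the normalization (1). We use the following LP, whose spreading constraints are of the kind used in [BFKMNNS 14]. The variables are a pseudometric $\rho$ on $V$ and numbers $y_v\in[0,1]$.
$$
\begin{array}{lll}
\text{minimize}&\sum_{ab\in E}u_{ab}\rho(a,b)\\[2pt]
\text{subject to}&|y_a-y_b|\le\rho(a,b),&a,b\in V\\
&\sum_{v\in S_i}\rho(a,v)\ge y_a,&a\in V,\ 1\le i\le k\\
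&\sum_vw_v\max(0,\,y_a-\rho(a,v))\le y_a,&a\in V\\
&\sum_vw_vy_v\ge1/2 .
\end{array}
$$
The indicator of $S$ and the cut metric of $S$ form a solution, so the optimum is at most $1$. Take an optimal solution.

For $0<\tau\le1$, let $T_\tau=\{v:\tau\le y_v<2\tau\}$. Let $\mu_\tau$ be the volume of $T_\tau$ under $\sigma=\rho/\tau$. A node $v$ is in $T_\tau$ exactly when $y_v/2<\tau\le y_v$. Hence
$$\int_0^1w(T_\tau)\,d\tau\ge\frac14,\qquad\int_0^1c(T_\tau)\,d\tau\le\frac32,\qquad\int_0^1\mu_\tau\,d\tau\le\ln2 .$$
So some $\tau$ has $w(T_\tau)>0$ and $c(T_\tau)+\mu_\tau\le9w(T_\tau)$. Raising $\tau$ to the next number of the form $y_v$ or $y_v/2$ keeps $T_\tau$ the same and does not increase $\mu_\tau$. Thus only $2n$ values need be tried.

Fix such a $\tau$, and consider a ball of radius $1/(2t)$ in $(T_\tau,\sigma)$ with centre $a$. Every node $v$ in it has $\rho(a,v)\le y_a/(2t)$. By the second constraint the ball is feasible, and by the third its weight is at most $2$. Apply Lemma 4.2 with $r=1/(20t)$ and $m=2$. The resulting set $A$ is feasible, and
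$$\phi(A)\le\frac{4\,(c(T_\tau)+200\,td\,\mu_\tau)}{w(T_\tau)}=O(td).$$
Since $\phi(S)>1/2$, the theorem follows. □

### 4.3 A guarantee independent of $d$

**Theorem 4.4** *Let $0<\epsilon\le1$. Given an $\alpha$-approximation algorithm for (F), problem (R$_p$) can be approximated within $\alpha+\epsilon$. The reduction is deterministic and takes time $n^{(\alpha d/\epsilon)^{O(d)}}$ times a polynomial in the input size.*

We compute a multicommodity flow, use it to list sets one of which is close to $S$, and repair that set by solving (F). Arora et al [AGS 13] use a similar plan for sparsest cut in graphs where all sets of size at most $n/r$ are less sparse than the optimum by a factor of order $\sqrt{\log n\log r}$. Here the parameters must not depend on $n$, and expansion is known only for subsets of the unknown set $S$.

Assume the normalization (1), and set
$$\eta=\frac\epsilon{16\alpha^2},\qquad\gamma=\frac{\eta^2}{29},\qquad J=\Big\lceil\log_2\frac{44d}{\gamma^3}\Big\rceil,\qquad M=\lceil K^J\rceil,\qquad q=\Big\lceil\frac{32M}\gamma\Big\rceil .$$
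Note that $q=(\alpha d/\epsilon)^{O(d)}$.

For $Y\subseteq V$, call a symmetric nonnegative matrix $D$ on $Y\times Y$ *admissible* if
$$D(a,b)\le Mw_aw_b\qquad\text{and}\qquad\sum_bD(a,b)\le w_a .$$
Let $\mathrm{Flow}(Y)$ be the following LP. Maximize the sum of the entries of an admissible $D$, subject to the existence of a multicommodity flow in $G[Y]$ that sends $D(a,b)$ units from $a$ to $b$, for all ordered pairs, with total load at most $\gamma u_e$ on each edge $e$. Diagonal entries use paths with no edges. We write $D(X,X')$ for the sum of the entries in $X\times X'$.

**Lemma 4.5** *Every optimal solution $D$ of $\mathrm{Flow}(V)$ satisfies $D(S,S)\ge W-6\gamma$ and $D(S,V\setminus S)\le\gamma$.*

**Proof** We first show that the value of $\mathrm{Flow}(S)$ is at least $W-5\gamma$. For edge lengths $l\ge0$ on $G[S]$, let $\sigma_l$ be the minimum of $1$ and the shortest-path distance. By LP duality, applied to the capacity constraints, the value is
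$$\min_{l\ge0}\Big(\gamma\sum_eu_el_e+\max_{D'\text{ admissible}}\ \sum_{a,b\in S}D'(a,b)\,(1-\sigma_l(a,b))\Big).$$
Fix $l$. We may assume $\sum_eu_el_e\le1/\gamma$, since otherwise the first term already exceeds $W$.

Apply Lemma 4.2 to $T=S$ and $\sigma_l$, with $r=\gamma$ and $m=1$. Then $\Gamma\le22d/\gamma^2$. The set $A$ is a subset of $S$, so it is feasible, and $\phi(A)\ge\phi(S)>1/2$. Hence $w(L_J)\le2^{1-J}\Gamma\le\gamma$. For every node of $S\setminus L_J$, the ball of radius $\gamma$ has weight at least $1/M$.

Choose a maximal set $Z\subseteq S\setminus L_J$ with pairwise distances greater than $2\gamma$. Assign each node of $S$ that is within $2\gamma$ of $Z$ to a nearest point of $Z$. The resulting cells cover $S\setminus L_J$ and have diameter at most $4\gamma$. Each contains the ball of radius $\gamma$ around its centre, and so has weight at least $1/M$. Put $D'(a,b)=w_aw_b/w(C)$ when $a$ and $b$ lie in the same cell $C$, and $D'(a,b)=0$ otherwise. This matrix is admissible, and it contributes at least $(W-\gamma)(1-4\gamma)\ge W-5\gamma$, as required.

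Now decompose a flow for $D$ into paths. By averaging, assume that each path carries the same flow as its reverse. At most $\gamma B\le\gamma$ units cross $\delta(S)$, which gives the second inequality.

Delete all paths that meet $S$. This removes at most $D(S,S)+\gamma$ units. Then add an optimal solution of $\mathrm{Flow}(S)$. It shares no node with the remaining paths, so the result is a solution of $\mathrm{Flow}(V)$. By the optimality of $D$, we have $D(S,S)+\gamma\ge W-5\gamma$. □

The next step is exhaustive sampling, as for dense instances [AKK 99]. Fix an optimal $D$. For a sequence $a_1,\dots,a_q$ of nodes of positive weight, define
$$h(b)=\frac1q\sum_{i=1}^q\frac{D(a_i,b)}{w_{a_i}w_b}\quad(w_b>0),\qquad X=\{b:w_b>0,\ h(b)\ge1/2\}.$$

**Lemma 4.6** *Some sequence $a_1,\dots,a_q$ gives $w(X\triangle S)\le\eta^2$.*

**Proof** Draw the $a_i$ independently from $S$, with probabilities $w_a/W$. Let $x_b=D(S,\{b\})/w_b\in[0,1]$. Then $\mathbf Eh(b)=x_b/W$, which lies between $x_b$ and $2x_b$. Each term of the average lies in $[0,M]$, so the variance of $h(b)$ is at most $2M/q$.

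By Markov's inequality, $\Pr[b\in X]\le4x_b$. Lemma 4.5 then gives $\mathbf E\,w(X\setminus S)\le4\gamma$.

The same lemma gives $\sum_{b\in S}w_b(1-x_b)\le6\gamma$. So the nodes of $S$ with $x_b<3/4$ have total weight at most $24\gamma$. By Chebyshev's inequality, any other node of $S$ of positive weight is missing from $X$ with probability at most $32M/q\le\gamma$. In all, $\mathbf E\,w(X\triangle S)\le29\gamma=\eta^2$. □

**Proof** (Theorem 4.4) Solve $\mathrm{Flow}(V)$, using edge-flow variables, and form the at most $n^q$ sets $X$. Each is repaired by means of an auxiliary node, as in [YC 95, Proposition 2.9] and [AL 08]. Add a node $v^*$, and join it to every $b\in X$ by an edge of capacity $w_b/\eta$. Run the algorithm for (F), and let its output be $Y\cup\{v^*\}$. Return the best of the feasible sets $Y$ found.

Consider the set $X$ of Lemma 4.6. The set $S\cup\{v^*\}$ is feasible and has capacity at most $B+\eta$. Therefore
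$$c(Y)+w(X\setminus Y)/\eta\le\alpha(B+\eta).$$
By (1), it follows that $c(Y)\le\alpha(1+2\eta)B$ and
$$w(Y)\ge W-\eta^2-\alpha\eta(1+\eta)\ge(1-6\alpha\eta)W .$$
Hence
$$\phi(Y)\le\frac{\alpha(1+2\eta)}{1-6\alpha\eta}\,\phi(S)\le(\alpha+\epsilon)\,\phi(S).\qquad\square$$

## 5 Conclusions

Two questions remain. For node pairs and fixed $1<p<\infty$, the best possible guarantee lies between $2$ (under UGC) and $2^{1+3/p}$. Is it $2$? Our only loss beyond problem (F) is the factor $8$ in Lemma 3.3, which we do not know to be tight. Second, can an absolute constant guarantee be achieved in time $f(p)\,n^{O(1)}$? Section 2.2 gives evidence that $f$ must be doubly exponential in $d$, but not that the exponent of $n$ must grow.
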